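\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\def\dbR{\mathbb R}\def\dbE{\mathbb E}\def\dbP{\mathbb P}\def\dbF{\mathbb F}\def\dbG{\mathbb G}
\def\cB{\mathcal B}\def\cD{\mathcal D}\def\cF{\mathcal F}\def\cK{\mathcal K}
\def\cR{\mathcal R}\def\cS{\mathcal S}\def\cU{\mathcal U}\def\cV{\mathcal V}
\def\lan{\langle}\def\ran{\rangle}

\begin{document}

\title{\bf Bounded Controls in Place of Weak Closed-Loop Strategies:\\
A Kalman-Type Criterion for Zero Cost in a Class of\\ Regime Switching LQ Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

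\noindent{\bf Abstract.}
A stochastic linear quadratic (LQ) problem may have optimal controls but no optimal linear feedback with a square-integrable gain. Weak closed-loop strategies deal with this by letting the gain blow up at the terminal time. We ask when a nonlinear feedback can avoid the blow-up. We consider homogeneous problems driven by an irreducible Markov chain, with constant coefficients in each regime, a nonnegative running cost and positive definite terminal weights, in which the controls that cost nothing do not enter the diffusion. Such a problem fails to be closed-loop solvable exactly when some nonzero state has value zero. We prove that the states from which a bounded control attains zero cost form a subspace. It is given by a finite recursion that involves neither the horizon nor the transition rates. The core is Kalman's recursion, with an intersection over all averaged systems at each step. On this subspace a time-invariant, locally H\"older continuous feedback is optimal. Outside it, no feedback of linear growth attains zero cost. The proof also gives necessary and sufficient conditions for a linear system with finitely many modes to be stabilizable by Lipschitz feedback at every exponential rate under arbitrary switching, with or without knowledge of the mode.

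\medskip
\noindent{\bf Key words:} stochastic linear quadratic control, Markovian regime switching, weak closed-loop strategy, bounded control, Kalman criterion, fixed-time stabilization.

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 49N10, 49N35, 93B05, 93D15.

\section{Introduction}

Two classical results explain the role of linear feedback. An LQ problem with a positive definite control weight and nonnegative state weights has a linear optimal feedback (Kalman \cite{Kalman}). A linear system can be stabilized at every exponential rate exactly when it satisfies Kalman's rank condition (Wonham \cite{Wonham}).

The first result can fail when the control weight is singular. Sun, Li and Yong \cite{SLY} distinguished open-loop from closed-loop solvability of stochastic LQ problems, and Zhang, Li and Xiong \cite{ZLX} did so under regime switching. To treat problems that have only the former property, Wang, Sun and Yong \cite{WSY} introduced weak closed-loop strategies, whose gains need not be square integrable up to the terminal time. Wen, Li and Xiong \cite{WLX} studied these strategies under regime switching, and their paper is our starting point. In its two examples the gain $-1/(1-s)$ drives the state exactly to zero, and the resulting controls are unbounded. We want to know whether this is caused by the problem or by the insistence on linear feedback.

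Let $W$ be a one-dimensional Brownian motion and $\alpha$ a Markov chain on $\cS=\{1,\dots,d\}$. Let $\dbF=\{\cF_s\}$ be their augmented natural filtration. A subscript $\alpha$ stands for $\alpha(s)$. The state equation is
\begin{equation}\label{state}
dX=(A_\alpha X+B_\alpha u)\,ds+(C_\alpha X+D_\alpha u)\,dW,\qquad X(t)=x\in\dbR^n,\quad\alpha(t)=i,
\end{equation}
where $u$ belongs to the space $\cU[t,T]$ of square-integrable, progressively measurable $\dbR^m$-valued processes. The cost is
\begin{gather*}
J(t,x,i;u)=\dbE\Big[\lan G_{\alpha(T)}X(T),X(T)\ran+\int_t^T\ell_\alpha(X,u)\,ds\Big],\\
\ell_i(x,u)=\lan Q_ix,x\ran+2\lan S_ix,u\ran+\lan R_iu,u\ran .
\end{gather*}

\noindent{\bf Problem (M-SLQ).} Given $(t,x,i)$ with $t<T$, minimize $J(t,x,i;\cdot)$ over $\cU[t,T]$. The infimum is denoted by $V(t,x,i)$.

\medskip
Both possible answers occur in dimension one.

\begin{example}\label{ex-intro}
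Let $dX=u\,ds+cX\,dW$ on $[0,1]$, with cost $\dbE|X(1)|^2$. For every $c$, the weak closed-loop strategy $u=-X/(1-s)$ has cost zero. If $c=0$, so does the continuous feedback
$$u=-\pi\,{\rm sgn}(X)\big(|X|^{1/2}+|X|^{3/2}\big),$$
because $\int_0^\infty(r^{1/2}+r^{3/2})^{-1}dr=\pi$. If $c\ne0$, Theorem \ref{necessity} will show that no feedback which is locally bounded on $[0,1]\times\dbR$ is optimal from any $x\neq0$.
\end{example}

This leads to our question: {\it from which states can zero cost be attained by a bounded control, and can such a control be generated by a feedback with no singularity?}

We answer it under assumptions (H1)--(H2) of Section 2. They require constant coefficients, an irreducible chain, $\ell_i\ge0$, $G_i>0$ and $\ker R_i\subseteq\ker D_i$. In this class, nonzero states of value zero are the only obstruction to closed-loop solvability (Proposition \ref{obstruction}). Theorem \ref{main} identifies the states in question with an explicit subspace $\cB$, and constructs on $\cB$ a time-invariant, locally H\"older continuous optimal feedback.

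The criterion is easiest to state when there is no diffusion and no running cost. For a probability vector $\beta$ on $\cS$ put $A(\beta)=\sum_i\beta_iA_i$, and write $\cR(M)$ for the range of $M$. Then $\cB=\dbR^n$ if and only if the recursion
\begin{equation}\label{intro-rec}
\cK_0=\{0\},\qquad
\cK_{k+1}=\bigcap_\beta\Big(\cK_k+A(\beta)\cK_k+\sum_{i:\,\beta_i>0}\cR(B_i)\Big)
\end{equation}
reaches $\dbR^n$. For one regime this is Kalman's condition. For several regimes it is strictly stronger than controllability of every averaged system (Example \ref{ex-last}). When noise is present, it must act on $\cB$ by rotations, and every rotated copy of a regime joins the averaging.

The same recursion extends the second classical result to arbitrary switching. It reaches $\dbR^n$ exactly when the switched system $\dot x=A_\sigma x+B_\sigma u$ can be stabilized by Lipschitz feedback at every exponential rate, uniformly in the signal $\sigma$. A variant settles the case in which the feedback does not know $\sigma$ (Theorem \ref{switched}).

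We now describe the closest earlier work. For stochastic systems without switching, L\"u and Wang \cite{LW} recently gave Kalman-type controllability criteria, and built null controls from linear gains with increasing decay rates. Zhang, Yang and Meng \cite{ZYM} describe the value of degenerate LQ problems with random coefficients. These works concern square-integrable controls, whereas a bounded control must succeed along every path of the noise and of the chain, however unlikely. For uncertain and switched systems, stabilizability at a given rate is characterized by polyhedral Lyapunov functions whose complexity is not bounded in advance \cite{Blanchini,BMS}. Petersen \cite{Petersen87} compared notions of controllability and stabilizability for uncertain systems, and Wei \cite{Wei} characterized quadratic stabilizability for particular patterns of uncertainty. Stabilization has also been obtained under a bound on the switching frequency \cite{CGLW}, and with arbitrary almost sure Lyapunov exponents for a class of randomly switched systems \cite{CM}. To our knowledge, the criteria proved here are new.

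Our proofs use several known tools. Necessity rests on the support principle of Stroock and Varadhan \cite{SV} and the pathwise transformation of Doss \cite{Doss}. Sufficiency uses backstepping \cite{FK}, Lyapunov functions whose level sets are tangent to the noise \cite{BC}, and the implicit Lyapunov functions of Korobov \cite{Korobov} and of Polyakov, Efimov and Perruquetti \cite{PEP}. The main difficulty is that \eqref{intro-rec} gives no common triangular form, since the input that produces a given direction depends on the unknown average $\beta$. We remove this dependence by a minimax argument. We then use the \L ojasiewicz inequality to keep all constants polynomial in the decay rate, which makes a finite settling time compatible with bounded controls.

Section 2 gives the assumptions and defines $\cB$. Section 3 proves that the criterion is necessary. Section 4 constructs the feedback and proves the main theorems. Section 5 contains examples.

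\section{Preliminaries}

We write $M^\top$ for the adjoint of $M$, $M^\dagger$ for its pseudo-inverse, and $\pi_F$ for the orthogonal projection onto a subspace $F$. A process is {\it bounded} if it is bounded by a deterministic constant. The letter $c$ denotes deterministic constants that may change from line to line. For an initial triple $(t,x,i)$, probabilities are conditioned on $\alpha(t)=i$.

\medskip
{\bf(H1)} The matrices $A_i,B_i,C_i,D_i,Q_i,S_i,R_i,G_i$ are constant, and $Q_i,R_i,G_i$ are symmetric. The chain $\alpha$ is time-homogeneous, right-continuous, irreducible and independent of $W$.

\medskip
{\bf(H2)} For every $i\in\cS$, we have $\ell_i\ge0$, $G_i>0$ and $\ker R_i\subseteq\ker D_i$.

\medskip
We use three standard facts.
\begin{enumerate}[(F1)]
\item A continuous function on a product of compact convex sets, convex in the first variable and concave in the second, satisfies $\min\max=\max\min$ \cite{Sion}.
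\item A compact group of real matrices is a real algebraic set \cite{OV}. Polynomial images and convex hulls of semialgebraic sets are semialgebraic \cite{BCR}.
\item If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $f^{-1}(0)\subseteq g^{-1}(0)$, then $|g|^N\le c|f|$ for some $N$ and $c$ \cite[Corollary 2.6.7]{BCR}.
\end{enumerate}

As in \cite{ZLX,WLX}, the problem is {\it open-loop solvable} if every $(t,x,i)$ has an optimal control. It is {\it closed-loop solvable} if for each $t$ there are $\Theta(\cdot,i)\in L^2(t,T;\dbR^{m\times n})$ and $v\in\cU[t,T]$ such that $u=\Theta(s,\alpha(s))X+v$ is optimal for all $(x,i)$.

\begin{proposition}\label{obstruction}
Under {\rm(H1)--(H2)}, the following are equivalent:
\begin{enumerate}[\rm(i)]
\item $\ker R_i\subseteq\ker B_i$ for every $i$;
\item Problem (M-SLQ) is closed-loop solvable;
\item $V(t,x,i)>0$ for all $t<T$, $x\ne0$ and $i\in\cS$.
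\end{enumerate}
\end{proposition}

\begin{proof}
Since $\ell_i\ge0$, we have $\ker R_i\subseteq\ker S_i^\top$. Under (i), the component of $u$ in $\ker R_\alpha$ affects neither the state nor the cost. Adding $\pi_{\ker R_i}$ to $R_i$ therefore leaves $V$ unchanged. The new problem is uniformly convex, hence closed-loop solvable \cite{ZLX}. Its optimal strategy gives (ii).

Assume (ii) and $V(t,x,i)=0$. The closed-loop states starting from $x$ and from $0$ both vanish at $T$. Their difference solves a homogeneous linear equation with an invertible flow, so $x=0$. This gives (iii).

Finally, suppose that $R_iu_0=0$ and $x=B_iu_0\ne0$. Use the control $-u_0/\delta$ until time $t+\delta$ or the first jump of $\alpha$, whichever comes first, and use zero afterwards. This control enters neither the diffusion nor $\ell_\alpha$. As $\delta\to0$, the quantity $\dbE\sup|X|^2$ stays bounded and $\dbE|X(t+\delta)|^2\to0$. Hence $V(t,x,i)=0$, so (iii) implies (i).
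\end{proof}

Under (H2), $J=0$ means that $X(T)=0$ and $\ell_\alpha(X,u)=0$ almost everywhere. The zero set of $\ell_i$ is a subspace, on which $R_iu+S_ix=0$. On it, $C_ix+D_iu=\Gamma_ix$, where
$$\Gamma_i=C_i-D_iR_i^\dagger S_i .$$
So for trajectories with zero running cost, \eqref{state} is the same as
\begin{equation}\label{reduced}
dX=(A_\alpha X+B_\alpha u)\,ds+\Gamma_\alpha X\,dW .
\end{equation}
For any system of this form we put $\hat A_i=A_i-\frac12\Gamma_i^2$.

\begin{definition}[Kalman subspace]\label{def-K}
A system \eqref{reduced} on a Euclidean space $E$ is {\it skew} if $\Gamma_i^\top=-\Gamma_i$ for all $i$. In that case, let $\dbG$ be the closure of the group generated by the orthogonal maps $e^{\theta\Gamma_i}$, $\theta\in\dbR$, $i\in\cS$. The set of {\it averaged systems} is
$$\Sigma={\rm conv}\big\{(g^\top\hat A_ig,\ g^\top B_iB_i^\top g):\ g\in\dbG,\ i\in\cS\big\}.$$
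Define
\begin{equation}\label{rec}
\cK_0=\{0\},\qquad\cK_{k+1}=\bigcap_{(A,M)\in\Sigma}\big(\cK_k+A\cK_k+\cR(M)\big).
\end{equation}
These subspaces increase and are constant after at most $\dim E$ steps. Their limit $\cK$ is the {\it Kalman subspace}.
\end{definition}

The set $\Sigma$ is compact, convex and, by (F2), semialgebraic. It is invariant under conjugation by $\dbG$, so every $\cK_k$ is $\dbG$-invariant. If all $\Gamma_i$ vanish, \eqref{rec} is \eqref{intro-rec}.

We return to Problem (M-SLQ). For a subspace $\cV\subseteq\dbR^n$, let $\cV^\circ$ be the subspace of all $x\in\cV$ such that:
\begin{enumerate}[(a)]
\item the orbit of $x$ under the group generated by the $e^{\theta\Gamma_i}$ is a bounded subset of $\cV$;
\item for every $i$ there is $u$ with $\ell_i(x,u)=0$ and $A_ix+B_iu\in\cV$.
\end{enumerate}
Suppose that $\cV^\circ=\cV$. The group in (a) then acts on $\cV$ with compact closure. Averaging gives an inner product on $\cV$ for which all $\Gamma_i$ are skew. By (b), there are linear maps $L_i:\cV\to\dbR^m$ such that the controls in (b) are exactly
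\begin{equation}\label{param}
u=L_ix+\Pi_iw,\qquad w\in\dbR^m,
\end{equation}
where $\Pi_i$ is the orthogonal projection onto $\{u:R_iu=0,\ B_iu\in\cV\}$. We call $(A_i+B_iL_i,\,B_i\Pi_i,\,\Gamma_i)$ the {\it skew system induced on} $\cV$, and denote its Kalman subspace by $\cK(\cV)$.

\begin{definition}[The subspace $\cB$]\label{def-B}
Put $\cV_0=\dbR^n$ and
$$\cV_{j+1}=\begin{cases}\cV_j^\circ,&\cV_j^\circ\ne\cV_j,\\ \cK(\cV_j),&\cV_j^\circ=\cV_j.\end{cases}$$
Stop at the first $j$ with $\cV_{j+1}=\cV_j$, which is at most $n$, and put $\cB=\cV_j$.
\end{definition}

Thus $\cB^\circ=\cB$ and $\cK(\cB)=\cB$. Theorem \ref{main} will show that $\cB$ does not depend on the inner products and the maps $L_i$ chosen along the way.

\section{Bounded Open-Loop Solvability: A Support Approach}

In this section we show that a bounded control can attain zero cost only inside $\cB$. Assumption (H1) is in force throughout. The first two lemmas hold for any system of the form \eqref{reduced}. Let $\Phi(s,r)$ be its fundamental matrix, so that
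\begin{equation}\label{voc}
X(r)=\Phi(s,r)^{-1}X(s)-\int_r^s\Phi(\rho,r)^{-1}B_{\alpha(\rho)}u(\rho)\,d\rho,\qquad r\le s.
\end{equation}

\begin{lemma}\label{support}
Let $r<s$, $i\in\cS$, $\theta\in\dbR$ and $0<\delta<s-r$. The event
$$\Big\{\alpha=i\text{ on }[r+\delta,s],\quad\sup_{r\le\rho\le s}\big|\Phi(\rho,r)-e^{(\rho-r)(\hat A_i+\theta\Gamma_i)}\big|<\delta\Big\}$$
almost surely has positive conditional probability given $\cF_r$.
\end{lemma}

\begin{proof}
Let $r<r'\le r+\delta$. By irreducibility, $\alpha=i$ on $[r',s]$ with positive conditional probability. Condition further on such a path of $\alpha$. The second moment of $\sup_{[r,r']}|\Phi(\cdot,r)-I|$ is at most $c(r'-r)$, with $c$ independent of the path. On $[r',s]$, put $w=W-W(r')$. It\^o's formula gives
$$\Phi(\rho,r')=e^{w(\rho)\Gamma_i}\Psi(\rho),\qquad\dot\Psi=e^{-w\Gamma_i}\hat A_ie^{w\Gamma_i}\Psi,\quad\Psi(r')=I.$$
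This expression is continuous in $w$ for the uniform norm. For $w(\rho)=\theta(\rho-r')$ it equals $e^{(\rho-r')(\hat A_i+\theta\Gamma_i)}$. The Brownian path $w$ is independent of the past, and lies in any neighborhood of this line with positive probability. Taking $r'$ close to $r$ proves the lemma.
\end{proof}

Consequently, an $\cF_r$-measurable inequality that holds on one of these events holds almost surely.

A {\it bounded trajectory} is an adapted solution $(X,u)$ on some interval $[t,\infty)$ with both $X$ and $u$ bounded. Its initial state may be random. It has {\it decay rate} $\mu$ if $|X(s)|\le ce^{-\mu s}$ for all $s\ge t$, almost surely.

\begin{lemma}\label{seminorm}
For every bounded trajectory of \eqref{reduced} there are deterministic seminorms $h(s,\cdot)$, $s\ge t$, such that for all $y$, $i$, $\theta\in\dbR$ and $\delta>0$,
\begin{gather}
\|\lan X(s),y\ran\|_\infty\le h(s,y)\le\sup_{\rho\ge s}\|\lan X(\rho),y\ran\|_\infty,\label{h1}\\
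h(s,e^{\theta\Gamma_i^\top}y)=h(s,y),\label{h2}\\
h(s,y)\le h(s+\delta,e^{-\delta\hat A_i^\top}y)+\|u\|_\infty\int_0^\delta\big|B_i^\top e^{-\rho\hat A_i^\top}y\big|\,d\rho .\label{h3}
\end{gather}
\end{lemma}

\begin{proof}
Put $h_0(s,y)=\|\lan X(s),y\ran\|_\infty$. This is a seminorm bounded by $c|y|$. For each $s$, almost surely $|\lan X(s),y\ran|\le h_0(s,y)$ for all $y$ simultaneously. Pair \eqref{voc} with $y$ and estimate the right side on the events of Lemma \ref{support}. Letting their tolerance tend to zero gives
\begin{equation}\label{h0}
h_0(r,y)\le h_0(s,e^{-(s-r)N^\top}y)+\|u\|_\infty\int_0^{s-r}\big|B_i^\top e^{-\rho N^\top}y\big|\,d\rho,
\qquad N=\hat A_i+\theta\Gamma_i .
\end{equation}
With $\theta=0$ we get $h_0(r,y)\le h_0(s,y)+c(s-r)|y|$ for $0<s-r\le1$. Hence the right limit $h(r,y)=h_0(r+,y)$ exists. It is a seminorm in $y$, is right-continuous in $r$, and satisfies \eqref{h1}.

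Shifting $r$ and $s$ together shows that $h$ also satisfies \eqref{h0}. This gives \eqref{h3}. Now replace $\theta$ by $-\theta/(s-r)$ and let $s\downarrow r$. The integrand stays bounded, so $h(r,y)\le h(r,e^{\theta\Gamma_i^\top}y)$. The same inequality for $-\theta$ gives \eqref{h2}.
\end{proof}

The next result explains why the intersection in \eqref{rec} is taken at every step. Each vector in a basis of $\cK^\perp$ is shielded from the control by an averaged system of its own, and the triangle inequality combines the resulting estimates.

\begin{proposition}\label{barrier}
For every skew system there is $\mu_*\ge0$ such that every bounded trajectory with a decay rate larger than $\mu_*$ stays in $\cK$.
\end{proposition}

\begin{proof}
We may assume $\cK\ne E$. Since $\cK$ is a fixed point of \eqref{rec}, the space $\cK^\perp$ is the sum of the spaces $(\cK+A\cK+\cR(M))^\perp$. So it has a basis $y_1,\dots,y_\nu$ for which there are $(A^j,M^j)\in\Sigma$ and numbers $a_{jl}$ with
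$$M^jy_j=0,\qquad(A^j)^\top y_j=\sum_la_{jl}y_l .$$
Put $\mu_*=\max_j\sum_l|a_{jl}|$.

By \eqref{h2} and continuity, $h(s,\cdot)$ is $\dbG$-invariant. Therefore \eqref{h3} remains true when $(\hat A_i,B_i)$ is replaced by $(g^\top\hat A_ig,\,g^\top B_i)$ with $g\in\dbG$. Fix $j$ and write
$$(A^j,M^j)=\sum_k\beta_k(\tilde A_k,\tilde B_k\tilde B_k^\top),\qquad\beta_k>0,\quad\sum_k\beta_k=1,$$
with finitely many pairs $(\tilde A_k,\tilde B_k)$ of this kind. Since $\lan M^jy_j,y_j\ran=0$, every $\tilde B_k^\top y_j$ vanishes.

Starting from $y_j$, apply \eqref{h3} to these pairs one after another, on intervals of lengths $\beta_k\delta$. All intermediate vectors are $y_j+O(\delta)$, so the integrals contribute $O(\delta^2)$. The last vector is $y_j-\delta(A^j)^\top y_j+O(\delta^2)$. Thus
$$h(s,y_j)\le h\Big(s+\delta,\ y_j-\delta\sum_la_{jl}y_l\Big)+c\delta^2,\qquad0<\delta\le1,$$
with $c$ independent of $s$. For $f(s)=\max_jh(s,y_j)$ this yields
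$$f(s)\le(1+\mu_*\delta)f(s+\delta)+c\delta^2 .$$
Iterating and letting $\delta\to0$ gives $f(r)\le e^{\mu_*(s-r)}f(s)$ for $r<s$. By \eqref{h1}, $f(s)\le ce^{-\mu s}$ with $\mu>\mu_*$. Letting $s\to\infty$ shows that $f=0$. Hence $X$ is orthogonal to $\cK^\perp$.
\end{proof}

\begin{theorem}\label{necessity}
Let {\rm(H1)--(H2)} hold, and let $u\in\cU[t,T]$ satisfy $J(t,x,i;u)=0$.
\begin{enumerate}[\rm(i)]
\item If $|u|\le c(1+|X|)$, then $X$ and $u$ are bounded and $X$ stays in $\cB$. In particular, $x\in\cB$.
\item If $\cB=\{0\}$ and $|u|\le b(|X|)$ for some nondecreasing $b:[0,\infty)\to[0,\infty)$, then $x=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Extend $X$ and $u$ by zero after $T$.

\medskip
{\it Step 1: A bounded trajectory that has zero running cost and vanishes after $T$ stays in $\cB$.}

We assume that it stays in $\cV=\cV_j$ and show that it stays in $\cV_{j+1}$. By \eqref{h1} and \eqref{h2}, the set
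$$\{z:\lan z,y\ran\le h(s,y)\text{ for all }y\}$$
is bounded, lies in $\cV$, contains $X(s)$ almost surely, and is invariant under all $e^{\theta\Gamma_i}$. So $X(s)$ satisfies condition (a) in the definition of $\cV^\circ$.

Let $\cD_i$ be the subspace of points of $\cV$ that satisfy condition (b) for the regime $i$. The drift of $X$ lies in $\cV$, so $X(s)\in\cD_{\alpha(s)}$ almost everywhere. By right-continuity this holds for all $s$. Fix $r$, $i$ and a small $\delta>0$. By Lemma \ref{support} and \eqref{voc}, with positive conditional probability we have $\alpha(r+\delta)=i$ and $|X(r+\delta)-X(r)|\le c\delta$. Hence ${\rm dist}(X(r),\cD_i)\le c\delta$ almost surely. Letting $\delta\to0$, we conclude that $X$ stays in $\cV^\circ$.

If $\cV^\circ=\cV$, then $(X,u-L_\alpha X)$ is a bounded trajectory of the induced skew system. It has every decay rate, so it stays in $\cK(\cV)$ by Proposition \ref{barrier}.

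\medskip
{\it Step 2: Proof of {\rm(i)}.}

Fix $r\in[t,T)$. By Lemma \ref{support} with $\theta=0$, there is an event of positive conditional probability on which $\Phi(\cdot,r)$ and its inverse are bounded on $[r,T]$, by a constant independent of $r$. On this event $Z=\Phi(\cdot,r)^{-1}X$ satisfies $|\dot Z|\le c(1+|Z|)$ and $Z(T)=0$. Gronwall's inequality gives $|X(r)|=|Z(r)|\le c$ there, and hence almost surely. So $X$ and $u$ are bounded, and Step 1 applies.

\medskip
{\it Step 3: Proof of {\rm(ii)}.}

Suppose that $a=|x|/2>0$, and let $r=\sup\{s:\dbP(|X(s)|>a)>0\}\le T$. The trajectory is bounded on $[r,\infty)$, so $X(r)=0$ by Step 1. For every $\delta>0$ there is therefore $s\in(r-\delta,r)$ with $\dbP(|X(s)|>a)>0$. On this event, let $\tau<r$ be the first time after $s$ at which $|X|=a$. The drift and diffusion of $X$ are bounded while $|X|\le2a$. Given $\cF_\tau$, the probability that $X$ moves a distance $a$ within time $\delta$ is thus at most $c\delta$, with $c$ independent of $\delta\le1$. For small $\delta$ this contradicts $X(r)=0$.
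\end{proof}

\section{Continuous Closed-Loop Solvability}

We first construct a Lyapunov function for each decay rate $\mu\ge2$, with polynomial control of its dependence on $\mu$. We then let $\mu$ depend on the state.

A function on $[2,\infty)\times E$ is {\it tame} if there is $c$ such that, for every $\mu\ge2$, its supremum and its Lipschitz constant on $[2,\mu]\times\{|x|\le1\}$ are at most $\mu^c$. Since $\mu\ge2$, constant factors can be absorbed in the exponent. Homogeneity always means positive homogeneity in $x$, and $\nabla$ is the gradient in $x$.

A {\it gauge} on a $\dbG$-invariant subspace is a $C^1$ function $H(\mu,x)$ that is $\dbG$-invariant and homogeneous of degree two, such that $H$ and $\nabla H$ are tame and, for some $p\ge1$,
\begin{equation}\label{gauge}
\mu^{-p}|x|^2\le H(\mu,x)\le\mu^p|x|^2,\qquad|\mu\,\partial_\mu H|\le pH .
\end{equation}

\begin{proposition}\label{lyapunov}
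Suppose that a skew system on $E$ has $\cK=E$. Then there are a gauge $H$ on $E$ and an exponent $p$ such that
\begin{equation}\label{clf}
\lan\nabla H,\ Ax-\mu^pM\nabla H\ran\le-\mu H\qquad\text{for all }\mu\ge2,\ x\in E,\ (A,M)\in\Sigma .
\end{equation}
\end{proposition}

\begin{proof}
Put $E_k=\cK_k^\perp$ and, suppressing the dependence on $(A,M)$,
$$\rho_k(y)=\lan My,y\ran+|\pi_{\cK_k}A^\top y|\ge0 .$$
We prove by downward induction that there are a gauge $H_k$ on $E_k$ and an exponent $p_k$ such that
\begin{equation}\label{induction}
\lan\nabla H_k,Ax\ran+(2k+1)\mu H_k\le\mu^{p_k}\rho_k(\nabla H_k),\qquad x\in E_k,\ |x|=1,\ (A,M)\in\Sigma .
\end{equation}
For $k=0$ this is \eqref{clf}, by homogeneity. When $E_k=\{0\}$ there is nothing to prove.

Assume the claim for $k+1$, and write $H'=H_{k+1}$. Take $p$ large enough for both \eqref{gauge} and \eqref{induction} at that level, and put $\kappa=\mu^p$. Let $F=\cK_{k+1}\cap E_k$. We decompose $x\in E_k$ as $x'+x''$ with $x'\in E_{k+1}$ and $x''\in F$. If $E_{k+1}=\{0\}$, omit Step 1 and take $H'=0$ and $\psi=0$.

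\medskip
{\it Step 1: A value of $x''$ that works for all averaged systems.}

For a unit vector $z\in E_{k+1}$ and $\omega$ in the closed unit ball of $F$, let $y=\nabla H'(\mu,z)$ and
$$f(\mu,z,\omega;A,M)=\lan y,A(z+\kappa\omega)\ran+(2k+2)\mu H'(\mu,z)-\kappa\rho_k(y).$$
The minimum of $\lan y,A\omega\ran$ over $\omega$ is $-|\pi_FA^\top y|$, and $\rho_{k+1}(y)\le\rho_k(y)+|\pi_FA^\top y|$. The induction hypothesis therefore gives
$$\min_\omega f\le-\mu H'(\mu,z)\le-\mu^{1-p}\qquad\text{for every }(A,M)\in\Sigma .$$
The function $f$ is affine in $\omega$ and concave in $(A,M)$. By (F1), a single $\omega$ satisfies $f\le-\mu^{1-p}$ on all of $\Sigma$. By tameness, the same $\omega$ satisfies $f\le0$ on $\Sigma$ at all points within distance $\mu^{-c}$ of $(\mu,z)$, for a fixed $c$.

We combine these choices by a smooth partition of unity. On the slab $2^j\le\mu\le2^{j+2}$ use a grid of mesh $2^{-c'j}$, with $c'$ large, and glue the slabs by a dyadic partition in $\mu$. The result is a smooth map $\omega(\mu,z)$ into the unit ball of $F$, whose derivatives of order at most two are bounded by a power of $\mu$. Since $f$ is affine in $\omega$, this map satisfies $f\le0$ on $\Sigma$.

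For $g\in\dbG$, the map $g^\top\omega(\mu,gz)$ has the same properties, because $H'$, $\Sigma$, $\cK_k$ and $F$ are invariant. After averaging over the Haar measure, we may assume that $\omega(\mu,gz)=g\omega(\mu,z)$. Put
$$\psi(\mu,x')=\kappa|x'|\,\omega(\mu,x'/|x'|),\qquad\psi(\mu,0)=0 .$$
Then $\psi$ is tame and $|\psi|\le\kappa|x'|$. Multiplying $f\le0$ by $|x'|^2$ gives
\begin{equation}\label{virtual}
\lan y',A(x'+\psi)\ran+(2k+2)\mu H'(\mu,x')\le\kappa\rho_k(y'),\qquad y'=\nabla H'(\mu,x'),\quad|x'|\le1 .
\end{equation}

\medskip
{\it Step 2: The new gauge.}

Choose a smooth $\chi:\dbR\to[0,1]$ with $\chi=1$ on $(-\infty,2]$, $\chi=0$ on $[6,\infty)$ and $|\chi'|\le\frac12$. Define
$$e(\mu,x)=x''-\chi\Big(\frac{|x''|}{\kappa|x'|}\Big)\psi(\mu,x'),\qquad H_k(\mu,x)=H'(\mu,x')+\mu^{-a}|e|^2,$$
where $e=x''$ if $x'=0$, and $a$ is chosen below. The map $e$ is equivariant, homogeneous of degree one, and smooth for $x\ne0$. Its second term is supported where $|x'|\ge|x|/(7\kappa)$. Hence its derivatives of order at most two are bounded by $\mu^c$ on the unit sphere, and $|\partial_\mu e|\le\mu^c|x'|$. Here $c$ does not depend on $a$.

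It follows that $H_k$ is $C^1$ and invariant, and that $H_k$ and $\nabla H_k$ are tame. The two-sided bound in \eqref{gauge} holds with a larger exponent, because $|x|\le(1+\kappa)|x'|+|e|$. If $a\ge2+2c+p$, then
$$2\mu^{1-a}|\lan e,\partial_\mu e\ran|\le\mu^{-a}|e|^2+\mu^{2+2c-a}|x'|^2\le H_k,$$
so $|\mu\,\partial_\mu H_k|\le(p+a+1)H_k$. Thus $H_k$ is a gauge.

The derivative of $e$ with respect to $x''$ differs from the identity by at most $\frac12$ in operator norm. Therefore
\begin{equation}\label{transversal}
|\pi_F\nabla H_k|\ge\mu^{-a}|e| .
\end{equation}

\medskip
{\it Step 3: Verification of \eqref{induction}.}

Let $|x|=1$ and $y=\nabla H_k(\mu,x)$. We distinguish two cases, using an exponent $b\ge2$.

Suppose first that $|e|\le\mu^{-b}$. Then $|x''|\le2\kappa|x'|$, since otherwise $|e|\ge|x''|/2>\frac14$. Consequently $x=x'+\psi+e$ and $|x'|\ge1/(3\kappa)$. Also $|y-y'|\le\mu^c|e|$. Comparison with \eqref{virtual} gives
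$$\lan y,Ax\ran+(2k+1)\mu H_k-\kappa\rho_k(y)\le-\mu H'(\mu,x')+\mu^c|e|\le-\tfrac19\mu^{1-3p}+\mu^{c-b},$$
where $c$ does not depend on $b$. Fix $b$ so large that the right side is nonpositive for all $\mu\ge2$.

Suppose now that $|e|>\mu^{-b}$. If $\eta\in E_k$ and $\rho_k(\eta)=0$, then $\eta$ is orthogonal to $\cK_k+A\cK_k+\cR(M)$. This space contains $\cK_{k+1}$, so $\pi_F\eta=0$. By (F3), there are $N$ and $c$ such that
$$|\pi_F\eta|^N\le c\rho_k(\eta),\qquad\eta\in E_k,\ |\eta|\le1,\ (A,M)\in\Sigma .$$
Apply this to $\eta=y/\max(1,|y|)$. We have $|y|\le\mu^c$, and $|\pi_Fy|\ge\mu^{-a-b}$ by \eqref{transversal}. Hence $\rho_k(y)\ge\rho_k(\eta)\ge\mu^{-c}$ for a new $c$. The left side of \eqref{induction} is bounded by a power of $\mu$. So \eqref{induction} holds in both cases once $p_k$ is large enough.
\end{proof}

The next lemma applies the implicit Lyapunov method \cite{Korobov,PEP} to a gauge.

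\begin{lemma}\label{settling}
Let $H$ be a gauge on $E$, and let $\zeta(\mu,x)$ be a tame vector function, homogeneous of degree one. Let $\tau>0$ and $0<\gamma<1$. There is a $\dbG$-invariant function $\hat\mu:E\setminus\{0\}\to[2,\infty)$ such that $\hat\zeta(x)=\zeta(\hat\mu(x),x)$, with $\hat\zeta(0)=0$, has the following properties.
\begin{enumerate}[\rm(i)]
\item It is locally Lipschitz away from $0$, locally H\"older of exponent $1-\gamma$, and bounded by $c(|x|^{1-\gamma}+|x|^{1+\gamma})$.
\item Let $A(\cdot),N(\cdot)$ be bounded measurable matrix functions such that
\begin{equation}\label{decrease}
\lan\nabla H,\ A(s)x+N(s)\zeta\ran\le-\mu H\qquad\text{for all }s,\mu,x .
\end{equation}
Then $\dot z=A(s)z+N(s)\hat\zeta(z)$, $z(t)=x$, has a unique solution on $[t,\infty)$. It vanishes on $[t+\tau,\infty)$, and it is bounded by a constant that does not depend on $A(\cdot),N(\cdot)$.
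\end{enumerate}
\end{lemma}

\begin{proof}
Take $q\ge2p$ and $\mu_0>2$. For $x\ne0$, define $\hat\mu(x)\ge\mu_0$ by
$$\begin{cases}
H(\hat\mu,x)=\hat\mu^{-q},&\text{if }H(\mu_0,x)\le\mu_0^{-q},\\
\hat\mu=\mu_0,&\text{if }\mu_0^{-q}\le H(\mu_0,x)\le\mu_0^q,\\
H(\hat\mu,x)=\hat\mu^{q},&\text{if }H(\mu_0,x)\ge\mu_0^q .
\end{cases}$$
By \eqref{gauge}, the derivative of $\log H$ with respect to $\log\mu$ lies in $[-p,p]$. So $\hat\mu$ is uniquely defined, continuous and invariant, and it is $C^1$ on each of the three regions up to their common boundaries. Moreover,
$$\hat\mu\le\max\big(\mu_0,\ |x|^{-2/(q-p)},\ |x|^{2/(q-p)}\big),\qquad
|\nabla\hat\mu|\le\frac{\hat\mu\,|\nabla H|}{(q-p)H}\le\frac{\hat\mu^c}{|x|}.$$
Tameness and homogeneity now give $|\hat\zeta(x)|\le\hat\mu^c|x|$ and a local Lipschitz constant at most $\hat\mu^c$, with $c$ independent of $q$ and $\mu_0$. Choosing $q$ with $2c/(q-p)\le\gamma$ proves (i).

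For (ii), put $U(x)=H(\hat\mu(x),x)$ and $U(0)=0$. By \eqref{gauge}, $U$ is continuous, positive away from $0$, and proper. By construction, $\hat\mu=\max(\mu_0,e^{|\log U|/q})$. Differentiate the defining relations along a nonzero solution. In each region we obtain
$$(1+\vartheta)\frac d{ds}\log U(z)=\frac{\lan\nabla H(\hat\mu,z),\dot z\ran}{H(\hat\mu,z)}\le-\hat\mu,\qquad|\vartheta|\le\frac pq\le\frac12,$$
where $\vartheta$ is $0$ or $\pm\mu\,\partial_\mu H/(qH)$. The function $U(z)$ is locally Lipschitz. Wherever it is differentiable, its derivative agrees with the one computed in one of the regions. Hence
$$\frac d{ds}\log U(z)\le-\frac23\max\big(\mu_0,e^{|\log U(z)|/q}\big)\qquad\text{a.e.\ on }\{z\ne0\}.$$
So $z$ remains in $\{U\le U(x)\}$ and cannot leave the origin. Together with (i), this gives global existence and uniqueness. The time needed to reach the origin is at most
$$\frac32\int_{-\infty}^\infty\frac{dr}{\max(\mu_0,e^{|r|/q})}=\frac{3q(1+\log\mu_0)}{\mu_0},$$
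which is less than $\tau$ for large $\mu_0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let {\rm(H1)--(H2)} hold and let $t<T$. For every $(x,i)\in\dbR^n\times\cS$, the following are equivalent:
\begin{enumerate}[\rm(i)]
\item $x\in\cB$;
\item $J(t,x,i;u)=0$ for some bounded $u\in\cU[t,T]$;
\item $J(t,x,i;u)=0$ for some $u\in\cU[t,T]$ that satisfies $|u|\le c(1+|X|)$ with a deterministic $c$.
\end{enumerate}
Moreover, for every $\gamma\in(0,1)$ there is a feedback $\varphi:\cB\times\cS\to\dbR^m$, locally H\"older of exponent $1-\gamma$, with
$$|\varphi(x,i)|\le c\big(|x|^{1-\gamma}+|x|^{1+\gamma}\big),$$
such that for every $(x,i)\in\cB\times\cS$, equation \eqref{state} with $u=\varphi(X,\alpha)$ has a unique $\cB$-valued strong solution. This solution and its control are bounded and have cost zero, so the control is optimal. The feedback depends on $T-t$, but not on the running time, the initial state or the transition rates.
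\end{theorem}

\begin{proof}
Clearly (ii) implies (iii), and (iii) implies (i) by Theorem \ref{necessity}. It remains to construct $\varphi$, which also shows that (i) implies (ii).

Consider the skew system induced on $E=\cB$, and write $\tilde A_i=A_i+B_iL_i$ and $\tilde B_i=B_i\Pi_i$. Its Kalman subspace is $E$. Take $H$ from Proposition \ref{lyapunov}, and apply Lemma \ref{settling} with $\zeta=-\mu^p\nabla H$ and $\tau=T-t$. Define
$$\varphi(x,i)=L_ix+\tilde B_i^\top\hat\zeta(x).$$
This has the form \eqref{param}, so $\ell_i(x,\varphi(x,i))=0$. The closed-loop equation on $\cB$ is therefore
$$dX=\big(\tilde A_\alpha X+\tilde B_\alpha\tilde B_\alpha^\top\hat\zeta(X)\big)ds+\Gamma_\alpha X\,dW .$$

Let $g$ solve $dg=\frac12\Gamma_\alpha^2g\,ds+\Gamma_\alpha g\,dW$ on $E$, with $g(t)=I$. Each $g(s)$ is a finite product of maps $e^{\theta\Gamma_i}$, so it belongs to $\dbG$. The map $\hat\zeta$ is equivariant, because $H$ and $\hat\mu$ are invariant. By It\^o's formula, $X$ solves the closed-loop equation if and only if $z=g^\top X$ solves
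$$\dot z=A(s)z+M(s)\hat\zeta(z),\qquad
(A(s),M(s))=\big(g^\top(\tilde A_\alpha-\tfrac12\Gamma_\alpha^2)g,\ g^\top\tilde B_\alpha\tilde B_\alpha^\top g\big)\in\Sigma .$$
By \eqref{clf}, Lemma \ref{settling} applies to every sample path. The solution is unique, and it is adapted because it depends only on the past of $(A,M)$. It has a deterministic bound and vanishes at $T$. The same holds for $X=gz$. Hence the control is bounded and $J=0$.
\end{proof}

The proof of sufficiency did not use the law of the chain, and the proof of necessity used only its support. We therefore obtain a deterministic theorem as well. Consider
\begin{equation}\label{sw}
\dot x=A_{\sigma(s)}x+B_{\sigma(s)}u,\qquad s\ge0,
\end{equation}
where $\sigma:[0,\infty)\to\cS$ is any signal with finitely many jumps on bounded intervals. Call \eqref{sw} {\it rapidly stabilizable} if for every $\mu\ge2$ there are globally Lipschitz maps $\varphi(\cdot,i)$ vanishing at $0$, and a constant $c_\mu$, such that $u=\varphi(x,\sigma)$ gives
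$$|x(s)|\le c_\mu e^{-\mu s}|x(0)|\qquad\text{for all }s,\ x(0)\text{ and }\sigma .$$

\begin{theorem}\label{switched}
\begin{enumerate}[\rm(i)]
\item System \eqref{sw} is rapidly stabilizable if and only if the recursion \eqref{intro-rec} gives $\cK_n=\dbR^n$.
\item It is rapidly stabilizable by feedbacks independent of $i$ if and only if $\cK'_n=\dbR^n$, where $B(\beta)=\sum_i\beta_iB_i$ and
$$\cK_0'=\{0\},\qquad\cK'_{k+1}=\bigcap_\beta\big(\cK'_k+A(\beta)\cK_k'+\cR(B(\beta))\big).$$
\end{enumerate}
When either condition holds, $c_\mu$ and the Lipschitz constants can be bounded by a power of $\mu$. For every $\tau>0$ there is then also a continuous time-invariant feedback, independent of $i$ in case {\rm(ii)}, that brings every state to zero by time $\tau$ for every $\sigma$.
\end{theorem}

\begin{proof}
Regard \eqref{sw} as a skew system with $\Gamma_i=0$.

(i) If it is rapidly stabilizable, take $\mu>\mu_*$ and let $\sigma$ be an irreducible Markov chain. Every $x$ then starts a bounded trajectory with decay rate $\mu$, so $x\in\cK$ by Proposition \ref{barrier}. Conversely, if $\cK=\dbR^n$, then by \eqref{gauge} and \eqref{clf} the feedback $-\mu^pB_i^\top\nabla H(\mu,x)$ gives $|x(s)|\le\mu^pe^{-\mu s/2}|x(0)|$. Its Lipschitz constant is polynomial in $\mu$, by tameness. Replace $\mu$ by $2\mu$. Lemma \ref{settling} gives the fixed settling time.

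(ii) Add the equation $\dot u=w$. Regard $(x,u)$ as the state and $w$ as the control. For this extended system, \eqref{rec} gives $\cK_{k+1}=\cK'_k\times\dbR^m$ for all $k\ge0$.

Suppose that a Lipschitz feedback $\varphi(x)$ achieves a rate above the constant $\mu_*$ of the extended system. Let $\sigma$ again be an irreducible chain. Then $u(s)=\varphi(x(s))$ is adapted and Lipschitz in $s$, with a deterministic constant. So $(x,u)$, with control $w=\dot u$, is a bounded trajectory with the same decay rate. Proposition \ref{barrier} gives $x(0)\in\cK_n'$.

Conversely, let $\cK_n'=\dbR^n$. Run the proof of Proposition \ref{lyapunov} for the extended system as far as Step 1 with $k=0$. There $E_1=\dbR^n$ and $F=\dbR^m$, and $\rho_0$ vanishes on $E_1$. By homogeneity, \eqref{virtual} becomes
$$\lan\nabla H_1,\ A_ix+B_i\psi(\mu,x)\ran\le-2\mu H_1\qquad\text{for all }x\in\dbR^n,\ i\in\cS .$$
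So the tame feedback $\psi(\mu,\cdot)$ gives $|x(s)|\le\mu^pe^{-\mu s}|x(0)|$. Lemma \ref{settling} with $\zeta=\psi$ gives the fixed settling time.
\end{proof}

\section{Examples}

In the first three examples the cost is $\dbE|X(T)|^2$.

\begin{example}[The examples of Wen, Li and Xiong]
Example 1.1 of \cite{WLX} has $T=1$ and
$$dX=(-\alpha X+u)\,ds+\sqrt{2\alpha}\,X\,dW .$$
The gain $-1/(1-s)$ shows that $V=0$. The maps $e^{\theta\Gamma_i}$ are dilations, so only the origin has a bounded orbit, and $\cB=\{0\}$. By Theorem \ref{necessity}, no feedback that is locally bounded on $[t,1]\times\dbR\times\cS$ is optimal from a nonzero state. The singularity of the gain is thus forced by the problem.

Example 5.1 of \cite{WLX} adds a nonhomogeneous drift. At $t=0$ the value is again zero, and $u=0$ is optimal for $x=-2$. Any optimal control for another $x$ steers the homogeneous equation from $x+2$ to zero. Hence $x=-2$ is the only initial state at time $0$ with a bounded optimal control.
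\end{example}

\begin{example}[An obstruction caused by switching alone]
Let $\cS=\{1,2\}$, $a_1a_2\ne0$, and
$$dX_1=a_\alpha X_2\,ds,\qquad dX_2=u\,ds .$$
We first check that the problem is open-loop solvable with $V=0$. Divide $[t,T)$ into consecutive intervals of lengths $\delta_k=2^{-k}(T-t)$, $k\ge1$. Let $\xi_k$ be the state at the start of the $k$th interval. On that interval use the control, affine in time, that would steer $\xi_k$ to zero if the regime did not change. Whatever the chain does,
$$|u|\le c\delta_k^{-2}|\xi_k|,\qquad|X_2|\le c\delta_k^{-1}|\xi_k|,\qquad|\xi_{k+1}|\le c|\xi_k| .$$
Moreover, $\xi_{k+1}=0$ unless the chain jumps, so $\dbE|\xi_{k+1}|^2\le c\delta_k\dbE|\xi_k|^2$. Thus $\sum_k\delta_k^{-3}\dbE|\xi_k|^2<\infty$. It follows that $u\in\cU[t,T]$ and $X(T)=0$.

Now $\cK_1=\{0\}\times\dbR$, and $\cK_2=\dbR^2$ exactly when no average of $a_1,a_2$ vanishes. If $a_1a_2>0$, then $\cB=\dbR^2$, and a continuous time-invariant feedback is optimal from every state. If $a_1a_2<0$, then $\cV_1=\{0\}\times\dbR$ and $\cB=\cV_1^\circ=\{0\}$. In this case no locally bounded feedback is optimal from a nonzero state, although each regime by itself is a controllable double integrator.
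\end{example}

\begin{example}[Rotational noise]
Take one regime, identify $\dbR^2$ with $\mathbb C$, and let $\omega_1,\omega_2\in\dbR$. Consider
$$dX_1=X_2\,ds+\sqrt{-1}\,\omega_1X_1\,dW,\qquad dX_2=u\,ds+\sqrt{-1}\,\omega_2X_2\,dW .$$
This system is skew, with $\cK_1=\{0\}\times\mathbb C$. Conjugation by $e^{\theta\Gamma}$ turns the coupling coefficient $1$ into $e^{\sqrt{-1}\,\theta(\omega_2-\omega_1)}$. If $\omega_1=\omega_2$, then $\cB=\mathbb C^2$. Otherwise some average of these coefficients vanishes, and $\cB=\{0\}$ as in the preceding example.
\end{example}

\begin{example}[Two comments on Theorem \ref{switched}]\label{ex-last}
First let $n=2$, let $A_1=A_2$ be the rotation by a right angle, and let $B_1,B_2$ be the two coordinate vectors. Every averaged system is controllable. Yet $\cK_1=\{0\}$, so the system is not rapidly stabilizable.

Second, nonlinear feedback can be indispensable in part (ii), as in the examples of \cite{Petersen85,BM}. Let $A_i=0$ and $B_i=B[l^{(i)}]$, $i=1,2,3$, where
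$$B[l]=\begin{pmatrix}l_1&-l_2&0\\0&l_2&-l_3\end{pmatrix},\qquad
l^{(1)}=(-2,3,3),\quad l^{(2)}=(3,-2,3),\quad l^{(3)}=(3,3,-2).$$
On the triangle with these vertices, any two coordinates have sum at least one. So $B[l]$ has rank two there, and $\cK_1'=\dbR^2$.

A linear feedback $u=Lx$ that is exponentially stabilizing uniformly in $\sigma$ would make every $B[l]L$ Hurwitz, by fast switching. Thus
$$\det(B[l]L)=\nu_1l_2l_3+\nu_2l_1l_3+\nu_3l_1l_2$$
would be positive on the triangle, where the $\nu_j$ depend only on $L$. Its values at the three vertices add up to $-3\sum_j\nu_j$, while its value at the barycenter is $\frac{16}9\sum_j\nu_j$. This is impossible. So no such linear feedback exists, whereas mode-independent Lipschitz feedbacks achieve every decay rate.
\end{example}

\section{Conclusions}

Under (H1)--(H2), a finite recursion of subspaces determines the states from which zero cost can be attained with a bounded control. For these states, a continuous time-invariant feedback can replace a singular linear gain. For all other states of value zero, no feedback of linear growth is optimal. The recursion at its core also characterizes rapid stabilization under arbitrary switching.

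We have not characterized bounded optimal controls at states of positive value. We have also not treated time-varying coefficients, indefinite weights, or cost-free controls that enter the diffusion.

\end{document}
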